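# Cubically Convergent Newton Methods for Linear Families of Costs on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Newton's method on a manifold depends on a choice of local parameterization. This paper determines when one choice can make the method converge cubically for every cost in a linear family on a compact connected manifold. The family is assumed to be well posed: its gradients span every cotangent space, and every point is the unique, nondegenerate minimizer of some member. Cubic convergence is shown to be possible if and only if, about each point, a single chart makes all the costs that are critical there exactly quadratic. It follows that no member of such a family has a spurious local minimum. Moreover, a regularized Newton method reaches the minimum value from every starting point, at a linear rate that does not depend on the cost. For families invariant under a transitive compact connected group, order four is impossible except for linear costs on a product of spheres. On the complex Grassmann and Stiefel manifolds, the unitarily invariant well-posed families admitting order three are classified, with two-sided invariance required in the Stiefel case.**

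***Index Terms*—Cubic convergence, global convergence, Newton's method, optimization on manifolds, unitary constraints.**

## I. Introduction

This paper studies how fast a Newton method on a manifold can be made by a good choice of local parameterization. In the framework of Manton [11], each iteration pulls the cost back to a tangent space, takes a Newton step there, and maps the result to the manifold. Every smooth parameterization gives quadratic convergence. It is argued heuristically in [11, Sec. IX] that the better parameterization is the one that makes the local cost more nearly quadratic. The problem of choosing a parameterization for a given class of costs is raised again in [12].

For a single cost, the Morse lemma supplies a chart in which the cost is quadratic, but constructing that chart requires the minimizer. The problem has content when one parameterization must serve many costs. This paper considers linear families, such as $\mathrm{tr}\{X^HCX\}$ with $C$ ranging over the Hermitian matrices. For a well-posed linear family on a compact connected manifold (Definition 2), the following is proved.

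1) Order three is attainable if and only if some parameterization makes each cost *exactly* quadratic about each of its critical points (Theorem 6).
2) If order three is attainable, every second-order critical point of every cost in the family is a global minimizer (Theorem 7). Thus a local rate of convergence determines a global property of the costs.
3) If order three is attainable, a regularized Newton method achieves relative accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations from any starting point. The constant depends on the family but not on the cost or its conditioning (Theorem 10).
4) If the family is invariant under a transitive compact connected group, the best attainable order is two, three or infinity. The last case occurs only for linear costs on a product of spheres (Theorem 11).

The first three results assume no symmetry.

### A. Applications

For the costs $\Re\,\mathrm{tr}\{C^HX\}$ on the Stiefel manifold $St(n,p)$ with $2\le p<n$, the projection-based Newton method of [11] has order exactly two, whereas the geodesic method of [7] has order three. The existence of a class of costs favoring geodesics was suggested in [11]. Here the two methods differ even in their order.

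For the weighted eigenvector costs $\mathrm{tr}\{X^HCXN\}$, with $X$ unitary and at least three distinct weights in $N$, both methods have order two. An explicit correction depending on $N$ raises the order to three.

The results also give impossibility statements. One cost with a spurious local minimum in a well-posed linear family rules out order three for every parameterization. The weighted Procrustes costs $\mathrm{tr}\{X^HC_1X\}+\Re\,\mathrm{tr}\{C_2^HX\}$ with $p<n$ are ruled out by the classification in Theorem 16.

### B. Related Work

Smith [15] observed that the Riemannian Newton method is cubic at a nondegenerate critical point where the third covariant derivative vanishes. Cubic convergence for Rayleigh quotients is well known [1], [7], [15]. These are sufficient conditions for particular costs. The present paper concerns what cubic convergence on a whole family implies.

Several ideas are borrowed from geometry. Equation (5) below is a metric-free relative of the equation studied by Tanno [16]. The exact charts are built by Moser's path method, as in Palais's proof of the Morse lemma [14]. The circle used in Theorem 7 is the simplest of the cycles of Bott and Samelson [3], which Thorbergsson [17] and Wiesendorf [19] used to prove that submanifolds are taut. The dimension bound in Theorem 6 parallels Kuiper's bound for tight immersions [4]. For the matrix families of Section VII-A, the critical point structure is classical [6].

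Algorithm 9 is a form of cubic regularization [13]. The general guarantees for that method on manifolds are polynomial in $1/\epsilon$ and concern approximate critical points [2]. Regularization proportional to the gradient norm is known to give a global linear rate for quasi-self-concordant convex functions [5]. Theorem 10 gives such a rate for nonconvex costs.

### C. Outline of Paper

Section II sets up the problem. Sections III–VI prove the four results above, and Section VII treats unitary constraints. Section VIII discusses limitations.

*Notation:* Throughout, $M$ is a compact connected smooth manifold without boundary, of dimension $d\ge1$. An arbitrary Riemannian metric supplies norms and distances. The Hessian of $f$ at a critical point is denoted by $H_f$, or simply $H$. For a torsion-free connection $\nabla$, write $\nabla^3f(w,u,v)=(\nabla_w\nabla^2f)(u,v)$. Its curvature $R$ satisfies
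$$\nabla^3f(a,b,v)-\nabla^3f(b,a,v)=-df(R(a,b)v).\tag{1}$$
The superscript $H$ denotes Hermitian transpose, and $I_{n,p}$ consists of the first $p$ columns of $I_n$.

## II. Parameterizations and Cost Families

*Definition 1 (Newton Map):* A *parameterization* is a smooth map $(x,v)\mapsto h_x(v)\in M$, defined near the zero section of $TM$, with $h_x(0)=x$ and $Dh_x(0)=I$. The Newton map of $f$ is $N_f(x)=h_x(v)$, where $v$ solves
$$D^2(f\circ h_x)(0)(v,\cdot)=-df(x).$$

*Definition 2 (Well-Posed Family):* A linear subspace $V\subset C^\infty(M)$ containing the constants is *well posed* if, for every $x\in M$:

- **W1)** the covectors $df(x)$, $f\in V$, fill $T_x^*M$;
- **W2)** some $f\in V$ has $x$ as its unique global minimizer, with positive definite Hessian.

Write $V_x=\{f\in V:df(x)=0\}$. Henceforth $V$ is always well posed. It is not assumed to be finite dimensional.

*Example 3:* If $M$ is a submanifold of a Euclidean sphere, every linear family containing the affine functions is well posed, because $z\mapsto|z-x|^2$ is affine on the sphere.

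*Definition 4 (Order):* A parameterization has *order $k$ on $V$* if
$$\mathrm{dist}(N_f(x),x_*)=O(\mathrm{dist}(x,x_*)^k)$$
for every $f\in V$ and every local minimizer $x_*$ of $f$ with positive definite Hessian. The implied constant may depend on $f$ and $x_*$. The family is *cubic* if some parameterization has order three on it.

In a chart, $h_x(v)=x+v-\frac12\Gamma_x(v,v)+O(|v|^3)$. The $\Gamma_x$ are the Christoffel symbols of a torsion-free connection $\nabla$, called the connection of $h$. In terms of its exponential map,
$$h_x(v)=\exp_x\big(v+c_x(v)+O(|v|^4)\big),\tag{2}$$
where $c_x$ is homogeneous cubic. Hence $D^2(f\circ h_x)(0)=\nabla^2f(x)$. If $df(x)=0$, then $\nabla^3f(x)$ is symmetric by (1), and the cubic Taylor term of $f\circ h_x$ is $\frac16\nabla^3f(v,v,v)$.

Let $\gamma(t)=\exp_x(tv)$, let $P_t$ be parallel transport along $\gamma$, and set $\alpha(t)=df(\gamma(t))\circ P_t$. Then
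$$\alpha(0)=df(x),\qquad\alpha'(0)=\nabla^2f(v,\cdot),\qquad\alpha''(t)=\nabla^3f(\gamma',\gamma',P_t\,\cdot).\tag{3}$$

*Lemma 5:* Every parameterization $h$ has order two on $V$. It has order three if and only if the cubic Taylor term of $f\circ h_x$ vanishes for all $x\in M$ and $f\in V_x$.

*Proof:* Let $e=x-x_*$ in a chart. The Newton step is $v=-e+O(|e|^2)$, and it makes $\alpha(0)+\alpha'(0)=0$. Therefore
$$\alpha(1)=\int_0^1(1-t)\alpha''(t)\,dt=\tfrac12\nabla^3f(x_*)(e,e,\cdot)+O(|e|^3).\tag{4}$$
By (2), $N_f(x)$ is within $O(|e|^3)$ of $\gamma(1)$. Near $x_*$, the size of $df$ is comparable to the distance from $x_*$. So the order is at least two, and it is three exactly when $\nabla^3f(x_*)=0$ at all such minimizers.

If $f\in V_x$ and $b$ is given by W2 at $x$, then $b$ and $b+\epsilon f$ have nondegenerate local minima at $x$ for small $\epsilon$. By linearity, the condition extends to all of $V_x$. □

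## III. Structure of Cubic Families

This section shows that if the cubic Taylor terms can be removed at every point, then all higher terms can be removed as well.

*Theorem 6 (Exact Charts):* For a well-posed family $V$, the following are equivalent.

a) $V$ is cubic.

b) There are a torsion-free connection $\nabla$ and a smooth tensor field $T$ such that
$$\nabla^3f(w,u,v)=df(T(w,u,v))\qquad\text{for all }f\in V.\tag{5}$$

c) There are a parameterization $h$ and $r>0$ such that
$$f(h_x(y))=f(x)+\tfrac12H_f(y,y)\qquad\text{for all }x\in M,\ f\in V_x,\ |y|\le r.\tag{6}$$

d) There are a parameterization $h$ and $r,K>0$ such that
$$\|D^3(f\circ h_x)(y)\|\le6K|df(x)|\qquad\text{for all }x\in M,\ f\in V,\ |y|\le r.\tag{7}$$

The connection of any parameterization of order three satisfies b). If $V$ is cubic, a member whose first and second derivatives vanish at one point is constant. In particular, $\dim V\le(d+1)(d+2)/2$.

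*Proof:* a) ⇒ b). Take the connection of a parameterization of order three. By W1, near any point there are $f_1,\dots,f_d\in V$ with independent differentials. Define $T$ there by requiring (5) for these functions. At each point $x$, any $f\in V$ differs from a combination of the $f_i$ by a member of $V_x$, so Lemma 5 gives (5) for $f$. By W1, $T$ is unique and hence globally defined.

b) ⇒ c). By (3) and (5),
$$\alpha''(t)=\alpha(t)\circ\Theta(t),\qquad\Theta(t)=P_t^{-1}T(\gamma',\gamma',P_t\,\cdot).\tag{8}$$
The coefficient $\Theta$ does not depend on $f$. Take $\gamma(t)=\exp_x(ty)$, and let $J$ solve $J''=J\Theta$ with $J(0)=0$ and $J'(0)=I$. If $f\in V_x$ has Hessian $H$, then $\alpha(t)=H(y,J(t)\,\cdot)$. Consequently, $F=f\circ\exp_x-f(x)$ satisfies
$$dF(y)=H(y,L(y)\,\cdot),\qquad L(y)=J(1)P_1^{-1}D\exp_x(y).$$
Here $L$ is smooth in $(x,y)$, is independent of $f$, and has $L(0)=I$. Integration along the ray gives
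$$F(y)=\tfrac12H(y,y)+H(y,w(y)),\qquad w(y)=\int_0^1t\,(L(ty)-I)y\,dt=O(|y|^2).$$

For $s\in[0,1]$, put $F_s(y)=\frac12H(y,y)+sH(y,w(y))$ and $L_s=(1-s)I+sL$. Then $dF_s=H(y,L_s\,\cdot)$. The vector field $Y_s=-L_s^{-1}w$ is independent of $f$ and satisfies
$$\partial_sF_s+dF_s(Y_s)=0.$$
Since $Y_s=O(|y|^2)$ uniformly in $x$, its flow $\phi_s$ exists up to $s=1$ on a ball of uniform radius, and $\phi_1(y)=y+O(|y|^2)$. Now $F_1\circ\phi_1=F_0$, so $h_x=\exp_x\circ\,\phi_1$ satisfies (6).

c) ⇒ d). By (6), the set where the first and second derivatives of a given $f\in V$ vanish is open. It is also closed, so it is empty unless $f$ is constant. This proves the last two assertions of the theorem.

By W1 and compactness, for each $x$ and $f$ there is $a\in V$ with $da(x)=df(x)$ and $\|a\|_{C^3}\le C|df(x)|$, where $C$ is independent of $x$ and $f$. Since $f-a\in V_x$, (6) gives $D^3(f\circ h_x)=D^3(a\circ h_x)$, and (7) follows.

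d) ⇒ a). Apply Lemma 5. □

## IV. Global Landscape of a Cubic Family

*Theorem 7 (No Spurious Minima):* Let $V$ be well posed and cubic, and let $f\in V$.

a) The function $f$ is Morse–Bott. That is, each component of its critical set is a compact submanifold whose tangent space is the kernel of the Hessian.

b) Every critical point with positive semidefinite Hessian is a global minimizer. The set of global minimizers is connected.

c) All Morse functions in $V$ have the same number of critical points of each index.

*Proof:* By (6), the critical set near a critical point $x$ is the image under $h_x$ of a ball in $\ker H_f$. This proves a).

For b), suppose first that $f$ is Morse. Let $x$ be a critical point of index one with value $c$. Take $b$ from W2 at $x$, with $b(x)=0$. Relative to $H_b$, the form $H_f$ has exactly one negative eigenvalue $-s$. The Hessian of $f+sb$ at $x$ therefore has a one-dimensional kernel, spanned by a vector $u$ with $H_f(u,u)<0$.

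By a), $x$ lies on a circle $Z$ of critical points of $f+sb$, tangent to $u$. The function $f+sb$ is constant on $Z$, so
$$f=c-sb<c\qquad\text{on }Z\setminus\{x\}.$$
Thus the two descending directions $\pm u$ at $x$ lead into the same component of $\{f<c\}$.

As the level rises, each local minimum creates a component of the sublevel set. Components can merge only at a critical point of index one whose descending directions lead into different components. There is no such point, and $M$ is connected. Hence $f$ has exactly one local minimum.

Now let $f\in V$ be arbitrary. The nullity, and hence the index, is constant along each critical component. A component of index zero has a neighborhood on the rest of which $f$ is strictly larger. If there were two such components, every function uniformly close to $f$ would have two local minimizers. This is impossible, because Morse functions are dense in $V$ by W1 and parametric transversality. So there is exactly one component of index zero, which proves b).

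For c), let $f_0,f_1\in V$ be Morse, and put $f_t=(1-t)f_0+tf_1+a$. For almost every small $a\in V$, the counts at $t=0,1$ are unchanged, and
$$\Sigma=\{(x,t)\in M\times[0,1]:df_t(x)=0\}$$
is a compact one-dimensional manifold with boundary at $t=0,1$. By a), a degenerate critical point of $f_t$ lies on a closed submanifold of $\Sigma$ of positive dimension, which must be a circle component. The arcs of $\Sigma$ therefore consist of nondegenerate critical points. Along each arc, $t$ is strictly monotone and the index is constant. The arcs give the required bijection. □

Since $V$ is linear, the absence of spurious minima implies a uniform quantitative statement. Fix $h$, $r$ and $K$ as in (7). Decrease $r$ so that each $h_x$ embeds the closed $r$-ball, with $\|Dh_x(y)^{-1}\|\le2$.

*Lemma 8:* There is $c_0>0$ such that, for all $f\in V$, $x\in M$ and $0<s\le r$,
$$f(x)-\min_{|y|\le s}f(h_x(y))\ge c_0s^2\big(f(x)-\min f\big).$$

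*Proof:* There are a constant $\Lambda$ and functions $b_x\in V$ with
$$b_x(x)=0,\qquad0\le b_x\le\Lambda,\qquad b_x(h_x(y))\ge|y|^2\quad(|y|\le r).$$
Indeed, take $b$ from W2 at $x_0$. For $x$ near $x_0$, W1 provides a small correction in $V$ that makes $x$ critical. Then $x$ is the unique minimizer of the corrected function, with quadratic growth uniform in $x$. Compactness and rescaling give the claim.

Let $\delta$ denote the left side of the inequality, and take $\tau>\delta/s^2$. The function $f+\tau b_x$ exceeds its value at $x$ on the image of the sphere $|y|=s$. It therefore has a local minimizer inside, which is global by Theorem 7. Hence
$$f(x)-\delta\le\min(f+\tau b_x)\le\min f+\tau\Lambda.$$
Letting $\tau$ decrease to $\delta/s^2$ proves the lemma with $c_0=1/(r^2+\Lambda)$. □

## V. Globally Convergent Newton Method

By (7), the error of the quadratic model is proportional to the current gradient. This determines the regularization weight in the following algorithm.

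*Algorithm 9 (Regularized Newton Method):* Let $V$ be well posed and cubic, with $h$, $r$ and $K$ as above. Let $f\in V$.

1) Choose any $x\in M$.
2) Compute $g=|df(x)|$ and the second-order Taylor polynomial $m$ of $f\circ h_x$ at the origin.
3) Let $y$ be a global minimizer of $m(y)+2Kg|y|^3$ over $|y|\le r$.
4) Set $x:=h_x(y)$, and go to Step 2.

*Theorem 10 (Global Convergence):* There are $\kappa\in(0,1)$ and $C$, independent of $f\in V$ and of the starting point, such that the iterates of Algorithm 9 satisfy
$$f(x_k)-\min f\le C(1-\kappa)^k(\max f-\min f).$$
If the minimizer of $f$ is unique, the iterates converge to it with order three.

*Proof:* Consider one iteration from $x$ to $x^+$. Write $\Delta=f(x)-\min f$, $\delta=f(x)-f(x^+)$ and $g^+=|df(x^+)|$. For $|z|\le r$, (7) gives
$$|f(h_x(z))-m(z)|\le Kg|z|^3,\qquad|D(f\circ h_x)(z)-Dm(z)|\le3Kg|z|^2.$$
Comparing the objective of Step 3 at $y$ and at $0$ gives
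$$\delta\ge Kg|y|^3,\qquad f(x)-m(y)\le\delta+Kg|y|^3\le2\delta.\tag{9}$$
Comparing it at $y$ and at the minimizer in Lemma 8 gives
$$\delta\ge c_0s^2\Delta-3Kgs^3\qquad(0<s\le r).\tag{10}$$

It is shown next that, for a constant $C_1$ depending only on $K$ and $r$,
$$g^+\le\tfrac12g+C_1\delta.\tag{11}$$
If $|y|<r$, then $|Dm(y)|=6Kg|y|^2$, and so
$$g^+\le18Kg|y|^2.\tag{12}$$
This is at most $g/2$ when $36K|y|^2\le1$. Otherwise, (9) bounds it by $18\delta/|y|\le108\sqrt K\,\delta$.

If $|y|=r$, the gradient of $m$ at $y$ is a nonpositive multiple of $y$. Hence
$$r|Dm(y)|=-Dm(y)y=2(f(x)-m(y))+df(x)y\le4\delta+gr.$$
Also $g\le\delta/(Kr^3)$ by (9). Thus $g^+\le2(|Dm(y)|+3Kgr^2)$ is at most a constant times $\delta$. This proves (11).

Put $\eta=1/(2C_1)$ and $\Phi=\Delta+\eta g$. Fix $s\in(0,r]$ with $6Ks^3\le\eta$. By (11) and then (10),
$$\Phi^+\le\Phi-\tfrac12\delta-\tfrac12\eta g\le\Phi-\tfrac12c_0s^2\Delta-\tfrac14\eta g\le(1-\kappa)\Phi,$$
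where $\kappa=\min\{c_0s^2/2,\,1/4\}$. Since $V$ is finite dimensional, the initial value of $\Phi$ is at most a constant times $\max f-\min f$.

A unique minimizer is nondegenerate by Theorem 7, and the iterates converge to it by compactness. Eventually the Hessian of $m$ is bounded below by some $\lambda>0$. Then $m(y)\le m(0)$ gives $|y|\le2g/\lambda<r$, and (12) gives $g^+\le72Kg^3/\lambda^2$. □

## VI. Barrier at Order Three

*Theorem 11 (Order Four):* Let a compact connected Lie group $G$ act smoothly and transitively on $M$ and preserve the well-posed family $V$. If some parameterization has order four on $V$, then $M$ can be identified with a product of round spheres
$$S_1\times\cdots\times S_q\subset E_1\oplus\cdots\oplus E_q,$$
where $S_i$ is a hypersphere in the orthogonal $G$-module $E_i$, and $V$ consists of the affine functions. Conversely, for such a family there is a parameterization with $N_f(x)=x_*$ for all $x$ near any nondegenerate minimizer $x_*$.

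The parameterization is not assumed to be $G$-invariant.

*Proof:* For the converse, rescale to unit spheres and use $h_x(v)=(x+v)/|x+v|$ on each factor. For $f(x)=-\langle b,x\rangle$, the Newton step satisfies $x+v=b/\langle b,x\rangle$. Thus $N_f(x)=b/|b|$ whenever $\langle b,x\rangle>0$.

Now let $h$ have order four. Its connection satisfies (5). The proof has four steps.

*Step 1: An identity on the kernel of the Hessian.* In (4), substitute (8), together with $\alpha(t)=(1-t)\alpha(0)+O(|e|^3)$ and $\alpha(0)=-\nabla^2f(v,\cdot)$. This gives
$$\alpha(1)=-\tfrac13H(v,T(v,v,\cdot))+O(|e|^4).$$
The term $c_x(v)$ in (2) adds $H(c_x(v),\cdot)+O(|e|^4)$ to the new gradient. Order four therefore requires
$$H(v,T(v,v,w))=3H(c_x(v),w)\qquad\text{for all }v,w.\tag{13}$$
As in Lemma 5, this extends by linearity to the Hessian $H$ of every $f\in V_x$.

Let $w\in\ker H$, and put $v=w+\epsilon z$ in (13). Since $T$ is symmetric in its last two arguments, the coefficient of $\epsilon^2$ gives
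$$H(z,T(z,w,w))+H(z,T(w,w,z))=0.\tag{14}$$

Differentiating (5) at the critical point gives $\nabla^4f(a,b,u,v)=H(a,T(b,u,v))$. The Ricci identity then reads
$$H(a,T(b,u,v))-H(b,T(a,u,v))=-H(R(a,b)u,v)-H(u,R(a,b)v).$$
By (1), (5) and W1, $R(a,b)u=T(b,a,u)-T(a,b,u)$. Taking $a=u=w$ and $b=v=z$ yields $H(z,T(z,w,w))=2H(z,T(w,w,z))$. Together with (14),
$$H(z,T(w,w,z))=0\qquad\text{for all }w\in\ker H\text{ and all }z.\tag{15}$$

*Step 2: Parallel gradients.* Let $Z$ be the set of minimizers of some $f\in V$, and suppose $\dim Z\ge1$. It is a compact connected submanifold. It is totally geodesic, because a solution of (8) with zero initial data vanishes. By (5), $H=\nabla^2f$ is parallel along $Z$. Hence
$$\langle\beta,H(z,\cdot)\rangle=\beta(z)$$
defines a parallel positive definite inner product on the covectors that annihilate $TZ$.

Let $a\in V$ be constant on $Z$. Along a geodesic in $Z$ with velocity $w$, write $\beta=da=H(z,\cdot)$, and let primes denote covariant derivatives. By (5) and (15),
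$$\langle\beta'',\beta\rangle=H(z,T(w,w,z))=0.$$
So the function $u=\langle da,da\rangle$ on $Z$ satisfies
$$\nabla^2u(w,w)=2\langle\nabla_wda,\nabla_wda\rangle\ge0.$$
Take the trace with respect to any metric on $Z$. The strong maximum principle shows that $u$ is constant. Therefore $da$ is parallel along $Z$.

*Step 3: Invariance.* Let $\xi$ be a vector field generated by the action of $G$. Then $\xi f\in V$ vanishes on $Z$, and $d(\xi f)=H(\xi,\cdot)$ there. If $a\in V$ is constant on $Z$, then
$$\xi a=\langle da,d(\xi f)\rangle$$
is constant on $Z$ by Step 2. Since $G$ is connected, the space of members of $V$ that are constant on $Z$ is $G$-invariant.

Let $E$ be the dual of the mean-zero subspace of $V$, with an invariant inner product. Evaluation embeds $M$ as an orbit that lies on a sphere about the origin and affinely spans $E$. The family $V$ becomes the affine functions. By the preceding paragraph, the direction space $E_Z$ of the affine hull of $Z$ is $G$-invariant.

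*Step 4: Splitting off a sphere.* Choose $f$ so that $Z$ has the least possible positive dimension $k$. The choice $f=0$, $Z=M$ is allowed. Fix $z\in Z$, and put $b=|\cdot-z|^2\in V_z$.

For each $a\in V_z$, the restriction of $H_a$ to $T_zZ$ is a multiple of that of $H_b$. Otherwise, for small $\epsilon>0$, the least eigenvalue of $H_f+\epsilon H_a$ relative to $H_b$ would have multiplicity less than $k$. Subtracting a multiple of $b$ from $f+\epsilon a$ and applying Theorem 7 would then produce a set of minimizers of smaller positive dimension.

Suppose $a\in V$ and $da(z)$ annihilates $T_zZ$. By transitivity, some $\xi$ has $H_f(\xi,\cdot)=da$ at $z$. Then $a-\xi f$ lies in $V_z$ and equals $a$ on $Z$. After a multiple of $b$ is subtracted, its Hessian vanishes on $T_zZ$. By (6), the resulting function is constant on $Z$ near $z$.

The restrictions of $V$ to a neighborhood of $z$ in $Z$ thus span at most $k+2$ dimensions. That neighborhood lies in an affine subspace of dimension $k+1$, so it is an open piece of a round $k$-sphere. Since $Z$ is compact and connected, it is a round $k$-sphere.

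It follows that $Z=S\times\{z'\}$ in $E_Z\oplus E_Z^\perp$, where $S$ is a hypersphere about the origin of $E_Z$. By Step 3, $M=GZ=S\times M'$ with $M'=Gz'$.

This step used only parts a) and b) of Theorem 7, the local constancy deduced from (6), and the invariance of direction spaces. Each of these passes to $M'$ when its affine functions are regarded as functions on $S\times M'$. Induction on the dimension completes the proof. □

## VII. Unitary Constraints

All matrices in this section are complex, and all families include the constants.

### A. Parameterizations of Order Three

A tangent vector at $X\in St(n,p)=\{X:X^HX=I_p\}$ has the form $Z=XA+X_\perp B$ with $A$ skew-Hermitian. Let $\rho(t)=1+t+\cdots$ be a convergent real power series with $\rho(t)\rho(-t)=1$. Define
$$h_X(Z)=[X\ X_\perp]\,\rho(\Omega)\,I_{n,p},\qquad\Omega=\begin{bmatrix}A&-B^H\\B&0\end{bmatrix}.\tag{16}$$
The choice $\rho(t)=e^t$ gives the canonical geodesics of [7]. The choice $\rho(t)=(2+t)/(2-t)$ gives the Cayley parameterization [18].

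*Proposition 12:* On the costs $\Re\,\mathrm{tr}\{C^HX\}$, every parameterization (16) has order three. The choice
$$\rho(t)=1+\tfrac12t^2+t\sqrt{1+t^2/4}$$
satisfies (6). If $2\le p<n$, the projection $h_X(Z)=(X+Z)(I+Z^HZ)^{-1/2}$ used in [11] does not have order three.

*Proof:* The cost is critical at $X$ exactly when $C=XS$ with $S$ Hermitian. The local cost is then the trace of $S$ times the Hermitian part of $X^Hh_X(Z)$.

For (16), this Hermitian part contains only even powers of $\Omega$. For the displayed $\rho$, it is the leading block of $I+\Omega^2/2$. For the projection, its cubic term is $-\frac14[A,B^HB]$, which is not identically zero when $2\le p<n$. Lemma 5 completes the proof. □

Next, let $M$ be the flag manifold of Hermitian matrices $Y=XNX^H$, where $X$ is unitary and $N$ is a fixed nonscalar real diagonal matrix. The costs are $\mathrm{tr}\{CY\}$ with $C$ Hermitian.

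Take blocks with respect to the eigenspaces of $Y$. A tangent vector is uniquely of the form $[W,Y]$, where $W$ is skew-Hermitian with zero diagonal blocks. Let $\Gamma$ be the unique matrix of the same kind such that $[\Gamma,Y]$ is the off-diagonal part of $-\frac16[W,[W,Y]]$. Define
$$h_Y([W,Y])=e^{W+\Gamma}\,Y\,e^{-W-\Gamma}.\tag{17}$$

*Proposition 13:* The parameterization (17) has order three on the costs $\mathrm{tr}\{CY\}$. If $N$ has at least three distinct entries, order three fails when $e^{W+\Gamma}$ is replaced by $e^W$ or by the unitary polar factor of $I+W$.

*Proof:* The cost is critical at $Y$ exactly when $C$ is block diagonal. The difference $[\Gamma,[W,Y]]-[W,[\Gamma,Y]]=[[\Gamma,W],Y]$ has zero diagonal blocks. Hence the cubic term of the local cost is
$$\mathrm{tr}\big\{C\,\big[W,\ \tfrac16[W,[W,Y]]+[\Gamma,Y]\big]\big\}.$$
The second argument of the outer commutator is block diagonal, so this trace vanishes.

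The other two parameterizations agree to second order, and both have cubic term $\frac16\mathrm{tr}\{C[W,[W,[W,Y]]]\}$. Take $Y=N$ with $N_{11},N_{22},N_{33}$ distinct, and take $W$ real and supported on the first three indices. The $(1,1)$ entry of the triple commutator is $6W_{12}W_{23}W_{31}(N_{22}-N_{33})$, which is not identically zero. □

*Remark:* If $N$ is a projector, then $M$ is the Grassmann manifold $Gr(n,p)$ and $\Gamma=0$. This recovers the known cubic convergence for Rayleigh quotients. Direct substitution shows that the span of $X(I-B^HB)^{1/2}+X_\perp B$ then gives a parameterization satisfying (6).

### B. Classification of Invariant Families

The classification proceeds by restricting a cubic family to tori.

*Lemma 14:* Let a compact Lie group act smoothly on $M$ and preserve a well-posed cubic family $V$. Let $Z$ be a component of its fixed set, with $\dim Z\ge1$. Then $V|_Z$ is well posed and cubic.

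*Proof:* Conditions W1 and W2 pass to submanifolds. At a critical point, $\nabla^3f$ depends affinely on the connection. Averaging therefore gives an invariant connection with $\nabla^3f(x)=0$ for all $f\in V_x$. For this connection, $Z$ is totally geodesic.

If $f|_Z$ is critical at $z$, the group average of $f$ agrees with $f$ on $Z$ and lies in $V_z$. By Lemma 5, the restricted exponential map has order three. □

*Lemma 15:* A well-posed cubic family on $(\mathbb R/2\pi\mathbb Z)^p$ that is invariant under translations and coordinate permutations is spanned by $1$, $\cos\theta_j$ and $\sin\theta_j$, $1\le j\le p$.

*Proof:* The family is finite dimensional and translation invariant. It is therefore spanned by $1$, $\cos(\chi_j^T\theta)$ and $\sin(\chi_j^T\theta)$ for finitely many nonzero $\chi_j\in\mathbb Z^p$, distinct up to sign.

If $\sum c_j\chi_j=0$, then $\sum c_j\sin(\chi_j^T\theta)$ has vanishing first and second derivatives at $0$. By Theorem 6, all $c_j$ are zero. Since the family separates points, the $\chi_j$ generate $\mathbb Z^p$ and thus form a basis of it.

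The matrix $\sum\chi_j\chi_j^T$ is therefore integral and positive definite, with determinant one. It commutes with permutations. For $p\ge2$, it has the form $aI+b\mathbf 1\mathbf 1^T$ with $a^{p-1}(a+pb)=1$, so it equals $I$. The same conclusion is immediate for $p=1$. Hence the $\chi_j$ are the coordinate vectors up to sign. □

*Theorem 16 (Classification):* Let $n\ge2$.

a) A well-posed $U(n)$-invariant family on $Gr(n,p)$, $1\le p<n$, is cubic if and only if it consists of the costs $\mathrm{tr}\{X^HCX\}$ with $C$ Hermitian. For $n\ge3$, no parameterization has order four on it.

b) A well-posed family on $St(n,p)$ that is invariant under $X\mapsto UXQ$, for all unitary $U$ and $Q$, is cubic if and only if it consists of the costs $\Re\,\mathrm{tr}\{C^HX\}+\mathrm{const}$. For $p\ge2$, no parameterization has order four on it.

*Proof:* Propositions 12 and 13 show that the two stated families are cubic. Modulo constants, each is an irreducible real module. By Theorem 11, order four would force its dimension to be $d+1$. This happens only for $n=2$ in a) and $p=1$ in b).

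It remains to show that there are no other cubic families. Let $V$ be one, and write $V_{\mathbb C}=V+iV$.

*Grassmann case.* Identify subspaces with projectors $P$, and assume $2p\le n$ by passing to complements. Let $\Delta_j(P)$ be the determinant of the top right $j\times j$ block. By the Cartan–Helgason theorem [8], [10], every irreducible $U(n)$-module of functions on $Gr(n,p)$ is generated by a product
$$F=\Delta_1^{k_1}\cdots\Delta_p^{k_p},\qquad k_j\ge0.$$
Since $F(\bar P)=\overline{F(P)}$, the family $V$ is also invariant under $P\mapsto\bar P$.

Consider the torus of subspaces spanned by
$$\cos(\theta_j/2)\,e_j+\sin(\theta_j/2)\,e_{n+1-j},\qquad1\le j\le p.$$
It is a component of the fixed set of the group generated by conjugation and by the sign changes of the coordinate pairs $(j,n+1-j)$. On this torus, $\Delta_j=\pm2^{-j}\sin\theta_1\cdots\sin\theta_j$. By Lemmas 14 and 15, the only products $F$ in $V_{\mathbb C}$ are $1$ and $\Delta_1=P_{1n}$. This proves a).

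*Stiefel case.* The torus of matrices $I_{n,p}\,\mathrm{diag}(e^{i\theta_j})$ is the fixed set of the maps $X\mapsto\mathrm{diag}(D,U')XD^H$, with $D$ diagonal unitary and $U'\in U(n-p)$. By Lemmas 14 and 15, $V_{\mathbb C}$ restricts there to the span of $1$ and the $e^{\pm i\theta_j}$.

Suppose $p<n$, and put $m=n-p+1$. Let $S\subset\mathbb C^m$ be the sphere obtained by varying only the first column $z$ of $I_{n,p}$. It is shown next that every member of $V$ is affine on $S$.

Letting the phases $\theta$ of the other columns vary gives a submanifold $S\times\mathbb T^{p-1}$. It is the fixed set of the maps above with $D_{11}=1$ and $U'=I$. The restricted family is therefore cubic, and it is invariant under $U(m)\times\mathbb T^{p-1}$. By the decomposition into complex spherical harmonics [9], its irreducible modules are generated by functions
$$z_1^a\,\bar z_m^{\,b}\,e^{i\chi^T\theta}.$$
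In particular, it is invariant under entrywise conjugation.

The circle $z=(\cos t,0,\dots,0,\sin t)$, $\theta=0$, is a fixed component of conjugation together with the sign changes of $z_2,\dots,z_{m-1}$. The displayed function restricts there to $\cos^at\,\sin^bt$. Lemmas 14 and 15 give $a+b\le1$, which proves the claim about $S$.

Now let $\mathcal W\subset V_{\mathbb C}$ be irreducible under $U(n)\times U(p)$. Averaging gives $\varphi\in\mathcal W$ with $\varphi(I_{n,p})=1$ that is invariant under the stabilizer
$$X\mapsto\mathrm{diag}(Q,U')XQ^H.$$
On the torus, $\varphi$ is symmetric and transforms by a character under $X\mapsto e^{is}X$. It therefore agrees there with a function $\psi$ equal to $1$, to $p^{-1}\mathrm{tr}\{I_{n,p}^HX\}$, or to the conjugate of the latter.

By invariance, $\varphi-\psi$ vanishes on $I_{n,p}U(p)$. If $p<n$, it also vanishes on $S$, where it is affine, depends only on $z_1$, and is zero for $|z_1|=1$.

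Consider the derivatives of $\varphi-\psi$ at $I_{n,p}$ in the blocks $(A,B)$. The element $U'=-I$ eliminates the $B$-gradient and the mixed Hessian terms. The $A$-terms vanish because the function vanishes on $I_{n,p}U(p)$. The $B$-Hessian is a multiple of $\|B\|^2$ by invariance, and this multiple is zero because the function vanishes on $S$. Thus $\varphi$ and $\psi$ agree to second order at $I_{n,p}$.

The Casimir operator of the left $U(n)$-action is a second-order differential operator. On a module of highest weight $\lambda$, it acts by the scalar
$$\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j).$$
Its value on $\mathcal W$ therefore equals its value on $\psi$, which is $0$ or $n$.

In the first case, $\mathcal W$ consists of constants. In the second, $\sum\lambda_i=\pm1$, so the $\lambda_i$ are not all equal and the second sum is at least $n-1$. Hence $\sum\lambda_i^2=1$, and $\lambda$ is the standard representation or its dual. By Frobenius reciprocity, the corresponding functions on $St(n,p)$ are spanned by the entries of $X$ or of $\bar X$. So $V$ is contained in the affine functions, and it equals them by irreducibility. □

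## VIII. Discussion

Theorem 6 makes the heuristic of [11] exact for well-posed linear families. Order three can be attained precisely when the local costs can be made quadratic at their critical points. Proposition 13 shows that a suitable parameterization may have to depend on the family, and may differ from both standard choices.

Symmetry is not necessary for a family to be cubic. For the affine functions on any smooth convex hypersurface with positive curvature, $V_x$ is one dimensional modulo constants, and the Morse lemma with parameters gives (6).

Theorem 10 counts iterations only. Its constants depend on the family, and their growth with the dimension is not estimated here. Step 3 of Algorithm 9 requires the global minimizer of a regularized quadratic model, so no advantage over direct matrix factorizations is claimed.

Two questions are not settled. The first is whether a well-posed family consisting of Morse–Bott functions must be cubic. The second is whether Theorem 11 holds without a transitive group, with convex hypersurfaces in place of spheres.

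## IX. Conclusion

For a well-posed linear family on a compact connected manifold, cubic convergence of one Newton method implies exact quadratic charts, the absence of spurious minima, and a global linear rate that is uniform over the family. Among the invariant families of Theorem 16, only the Rayleigh quotients and the linear costs have this property. Except when the manifold is a sphere, three is the best order attainable for them.

## References

[1] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*. Princeton Univ. Press, 2008.

[2] N. Agarwal, N. Boumal, B. Bullins, and C. Cartis, "Adaptive regularization with cubics on manifolds," *Math. Program.*, vol. 188, 2021.

[3] R. Bott and H. Samelson, "Applications of the theory of Morse to symmetric spaces," *Amer. J. Math.*, vol. 80, 1958.

[4] T. E. Cecil and P. J. Ryan, *Tight and Taut Immersions of Manifolds*. Pitman, 1985.

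[5] N. Doikov, "Minimizing quasi-self-concordant functions by gradient regularization of Newton method," arXiv:2308.14742, 2023.

[6] J. J. Duistermaat, J. A. C. Kolk, and V. S. Varadarajan, "Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups," *Compositio Math.*, vol. 49, 1983.

[7] A. Edelman, T. A. Arias, and S. T. Smith, "The geometry of algorithms with orthogonality constraints," *SIAM J. Matrix Anal. Appl.*, vol. 20, 1998.

[8] S. Helgason, *Groups and Geometric Analysis*. Academic Press, 1984, ch. V.

[9] G. B. Folland, "Spherical harmonic expansion of the Poisson–Szegő kernel for the ball," *Proc. Amer. Math. Soc.*, vol. 47, 1975.

[10] A. T. James and A. G. Constantine, "Generalized Jacobi polynomials as spherical functions of the Grassmann manifold," *Proc. London Math. Soc.*, vol. 29, 1974.

[11] J. H. Manton, "Optimization algorithms exploiting unitary constraints," *IEEE Trans. Signal Processing*, vol. 50, 2002.

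[12] J. H. Manton, "A framework for generalising the Newton method and other iterative methods from Euclidean space to manifolds," *Numer. Math.*, vol. 129, 2015; arXiv:1207.5087.

[13] Y. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Math. Program.*, vol. 108, 2006.

[14] R. S. Palais, "The Morse lemma for Banach spaces," *Bull. Amer. Math. Soc.*, vol. 75, 1969.

[15] S. T. Smith, "Optimization techniques on Riemannian manifolds," *Fields Inst. Commun.*, vol. 3, 1994; arXiv:1407.5965.

[16] S. Tanno, "Some differential equations on Riemannian manifolds," *J. Math. Soc. Japan*, vol. 30, 1978.

[17] G. Thorbergsson, "Dupin hypersurfaces," *Bull. London Math. Soc.*, vol. 15, 1983.

[18] Z. Wen and W. Yin, "A feasible method for optimization with orthogonality constraints," *Math. Program.*, vol. 142, 2013.

[19] S. Wiesendorf, "Taut submanifolds and foliations," *J. Differential Geom.*, vol. 96, 2014.
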